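# Remainder bounds and critical dimensions for reweighted estimators of multivariate location and scatter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted mean and covariance of an elliptical sample of size $n$ in dimension $k\ge2$, with weights computed from Mahalanobis distances to initial estimates. Lopuhaä (1999) expanded these estimators for fixed $k$. For compactly supported weights of bounded variation and a smooth radial density, we bound the remainder of the expansion explicitly in $k$ and $n$. The bound needs no moment conditions and is uniform over initial estimates in a small neighborhood of the true parameter. For hard rejection at a nondegenerate cut-off, the stochastic term of the bound is attained, up to a constant, on small neighborhoods where it dominates. As an application we consider the normal model, with hard rejection at a fixed quantile and $k=o(n)$. The expansion holds for all affine equivariant initial estimators of parametric accuracy if and only if $k^{3/2}=o(n)$ for shape, $k^3=o(n)$ for location, and $k^5=o(n)$ for location, shape and scale together.

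*Key words and phrases.* Robust estimation, reweighting, hard rejection, increasing dimension, local empirical processes.

## 1. Introduction

Consider a sample from an elliptical distribution on $\mathbb R^k$, $k\ge2$, written as
$$X_i=\mu+\sqrt{kY_i}\,\Sigma^{1/2}U_i,\qquad i=1,\dots,n,$$
where $U_i$ is uniform on the unit sphere and independent of $Y_i\ge0$. High breakdown estimators $M_n$ and $V_n$ of $\mu$ and $\Sigma$ are often inefficient. A standard remedy [Rousseeuw and Leroy (1987)] is to use them only to compute Mahalanobis distances, and to report a mean $T_n$ and a covariance $C_n$ in which each observation is weighted according to its distance. The most common rule is hard rejection, which discards the observations beyond a cut-off. Suitable weights retain the initial breakdown point [Lopuhaä and Rousseeuw (1991)].

The basic asymptotic result is Theorem 4.1 of Lopuhaä (1999), which has a regression counterpart in He and Portnoy (1992). It expresses $(T_n,C_n)$ as an average of independent terms plus a linear function of the initial error. The remainder is of smaller order than $n^{-1/2}$ plus that error. Croux and Haesbroeck (1999) computed the efficiency of the reweighted minimum covariance determinant (MCD) estimator, and Cator and Lopuhaä (2012) established the expansion of the MCD itself. Gervini (2003) chose the cut-off adaptively. Cuesta-Albertos, Matrán and Mayo-Iscar (2008) obtained the rate $\sqrt n$ from slower initial estimators by replacing the weighted moments with a likelihood step. All this work concerns fixed $k$, as does the limit theory for empirical processes near the boundary of a set in Einmahl and Khmaladze (2011).

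In growing dimension, expansions are available for solutions of estimating equations; see He and Shao (2000) for M-estimators and Feng (2026) for weighted spatial medians. Andresen and Spokoiny (2014) study critical dimensions for profile likelihood. We know of no corresponding result for reweighted estimators. Here the weight may be discontinuous, and it depends on about $k^2/2$ parameters estimated from the same data in an unspecified way.

Our main result, Theorem 4.1, is a finite sample form of Lopuhaä's expansion for compactly supported weights of bounded variation and a smooth radial density. The accuracy of the initial estimate is measured by a number $\delta$, which controls the fraction of observations that can cross a cut-off. For small $\delta$, the remainder in any $p$ given directions is at most of order
$$\sqrt{\frac{\delta\,\{p+\min(k^2,n\delta)\}}{n}},\tag{1.1}$$
apart from deterministic terms of second order. No logarithmic factor occurs. Theorem 5.1 shows that for hard rejection at a nondegenerate cut-off, (1.1) is attained on small neighborhoods where it dominates the second order terms.

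For fixed $k$ and $\sqrt n$-consistent initial estimators, this replaces $o_P(n^{-1/2})$ by $O_P(n^{-3/4})$. For growing $k$ it leads to necessary and sufficient conditions, which are given in Section 6. At the normal model with hard rejection, the critical sample sizes for shape, for location and for the entire expansion are $k^{3/2}$, $k^3$ and $k^5$. Necessity always refers to validity for *all* initial estimators of a given accuracy. A particular initial estimator, or a smooth weight, may tolerate a larger dimension.

The proof of the upper bound borrows two ideas. Counting sign changes by separating points near a threshold from large increments is familiar from hyperplane tessellations [Dirksen and Mendelson (2021)]. Lemma 4.1 is a simple variant of the decoupling bounds of Bourgain (1999) and Adamczak, Litvak, Pajor and Tomczak-Jaegermann (2010). We combine these with chaining, separately on dyadic shells around the cut-off. The lower bound uses an explicit perturbation of the scatter matrix and a leave-one-out comparison.

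## 2. Definitions

Our bounds are uniform in the initial estimate, so after standardizing we may take $(\mu,\Sigma)=\theta_0=(0,I)$. Then $Y=\|X\|^2/k$. For matrices, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $B^\circ=B-k^{-1}\mathrm{tr}(B)I$. We write $P$ and $P_n$ for integration with respect to the true and the empirical distribution. Probability spaces are completed, so that the suprema below are measurable.

For $\theta=(m,V)$ with $V$ positive definite, put
$$H=V^{-1}-I,\qquad Y_\theta(x)=k^{-1}(x-m)^\top V^{-1}(x-m).$$
With $w_i=w(Y_\theta(X_i))$, define
$$T_n(\theta)=\frac{\sum w_iX_i}{\sum w_i},\qquad C_n(\theta)=\frac{\sum w_iX_iX_i^\top}{\sum w_i}-T_n(\theta)T_n(\theta)^\top .$$
The reweighted estimators are the values at $\theta_n=(M_n,V_n)$. Note that the argument of $w$ is the squared distance divided by $k$.

Fix constants $y_0,K\ge1$ and put $y_1=4y_0+2$. Constants denoted by $C$, or implicit in $\lesssim$ and $\asymp$, depend only on $y_0$ and $K$ unless stated otherwise. The weight function satisfies the following condition.

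**(W)** $w\ge0$ vanishes on $(y_0,\infty)$, has total variation at most $K$, and $Ew(Y)\ge1/K$.

Such a function can be written as
$$w(y)=\int1\{y\le c\}\,\nu_1(dc)+\int1\{y<c\}\,\nu_2(dc),\tag{2.1}$$
with signed measures on $[0,y_0]$ such that $|\nu|=|\nu_1|+|\nu_2|$ has mass at most $K$. Put $\nu=\nu_1+\nu_2$. All arguments apply unchanged to both kinds of indicator, so we display only the first.

The radial distribution enters through two numbers $\Lambda\in[1,k]$ and $\sigma\in[1/\Lambda,1]$. Let $c_1=Ew(Y)$, $c_3=Ew(Y)Y$ and $\kappa=c_3/c_1$.

**(H)** On $[0,y_1]$ the law of $Y$ has a density $g$, continuously differentiable on $(0,y_1]$, with $g(y)\le K\Lambda$ and $y|g'(y)|\le K\Lambda^2$.

**(S)** $\int|c-\kappa|\,|\nu|(dc)\le K\sigma$ and $Ew(Y)(Y-\kappa)^2\le K\sigma^2$.

Condition (S) only selects a unit for the scale component. It holds with $\sigma=1$ after enlarging $K$. Nothing is assumed about $Y$ beyond $y_1$.

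For fixed $k$, any density $h(x^\top x)$ with continuously differentiable $h$ satisfies (H) with $\Lambda=1$. A $t$ distribution with fixed degrees of freedom does so uniformly in $k$. At the normal distribution,
$$g(y)\lesssim\sqrt k,\qquad |1-y|g(y)\lesssim1,\qquad yg'(y)=\{k(1-y)/2-1\}g(y),$$
so (H) holds with $\Lambda=\sqrt k$. For hard rejection at a fixed quantile of $Y$, (S) then holds with $\sigma=k^{-1/2}$.

Let $\mathcal E$ be the space of pairs $(v,B)$ of a vector and a symmetric matrix, with Euclidean norm
$$\|(v,B)\|_\sigma^2=\|v\|^2+\|B^\circ\|^2+\{\mathrm{tr}(B)/(k\sigma)\}^2 .$$
The three summands correspond to location, shape and scale. For $\sigma=k^{-1/2}$ their sum is $\|v\|^2+\|B\|^2$. Throughout, $\Pi$ is a nonrandom orthogonal projection on $\mathcal E$ of rank $p\ge1$. Define
$$c_2=\frac2k\int cg(c)\,\nu(dc),\qquad c_4=\frac2{k+2}\int c^2g(c)\,\nu(dc),$$
$$\Psi(x)=(x,\;xx^\top-\kappa I),\qquad L(\theta)=\Big(c_2V^{-1}m,\;-c_4H-\tfrac12(c_4-\kappa c_2)\,\mathrm{tr}(H)I\Big).$$
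Our object of study is the remainder $R_n(\theta)$ in
$$\big(T_n(\theta),\,C_n(\theta)-\kappa I\big)=\frac{L(\theta)}{c_1}+\frac1{nc_1}\sum_{i=1}^nw(Y_i)\Psi(X_i)+R_n(\theta).\tag{2.2}$$

**Remark 2.1.** The constants $c_1,\dots,c_4$ are those of Lopuhaä (1999), who writes $V=(I+A)^2$, so that $H=-2A$ to first order. Compared with the expansion of $C_n$ printed there, (2.2) has the additional term $-(\kappa/c_1)\{c_2\mathrm{tr}(A)+P_nw(Y)-c_1\}I$. This term comes from the fluctuation of the denominator and is of first order. It affects neither location nor shape.

For $\delta>0$ we use the abbreviations
$$N=n\delta,\qquad q=\min(k^2,N),\qquad t=\delta/\Lambda,\qquad r=t\sqrt q,\qquad \rho_p=\sqrt{\delta(p+q)/n},$$
and we consider the neighborhoods
$$\Theta_\delta=\big\{\theta:\ \|H\|_{\rm op}\le\tfrac12,\quad \|m\|+\|H\|\le r,\quad |\mathrm{tr}\,H|+\|m\|^2\le kt\big\}.$$
The theorems assume that $\delta\ge\delta_*=\max\{n^{-1/2},(k/n)^{2/3}\}$. This is automatic when $r$ is at least the parametric error $k/\sqrt n$.

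Finally, let $\Phi_1=\sqrt k\,U$ and $\Phi_2=kUU^\top-I$. In orthonormal coordinates for location, shape and scale, $\Psi(X)$ becomes
$$\Psi(Y,U)=\big(\sqrt Y\,\Phi_1,\;Y\Phi_2,\;(Y-\kappa)/\sigma\big).\tag{2.3}$$

**Lemma 2.1.** *The variables $\Phi_1$ and $\Phi_2$ are centered and uncorrelated, $\|\Phi_2\|^2=k(k-1)$, and*
$$E\langle\Phi_1,v\rangle^2=\|v\|^2,\qquad E\langle\Phi_2,B\rangle^2=\frac{2k}{k+2}\|B^\circ\|^2 .$$
*For an absolute constant $C$ and all $\|v\|,\|B\|\le1$, we have $E\exp\{|\langle\Phi_1,v\rangle+\langle\Phi_2,B\rangle|/C\}\le2$.*

**Proof.** Write $U=Z/\|Z\|$ with $Z$ standard normal. The moment identities follow from the independence of $U$ and $\|Z\|$. Moreover, $\langle\Phi_2,B\rangle=E[Z^\top B^\circ Z\mid U]$ and $\langle\Phi_1,v\rangle=(\sqrt k/E\|Z\|)E[v^\top Z\mid U]$, where $\sqrt k/E\|Z\|\le2$. Jensen's inequality reduces the last claim to the corresponding bounds for a standard normal variable and for $\sum\lambda_i(Z_i^2-1)$ with $\sum\lambda_i^2\le1$. These follow from the moment generating functions. □

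By the Cauchy–Schwarz inequality, it follows that for real functions $e$,
$$\|Ee(U)\Phi_j\|\le\sqrt2\,\|e\|_{L_2},\qquad j=1,2.\tag{2.4}$$

## 3. Expansion of the expectation

By (2.1) it suffices to treat one cut-off $c\in[0,y_0]$ at a time. Put
$$f_{c,\theta}=1\{Y_\theta\le c\}-1\{Y\le c\},\qquad a_c=1+|c-\kappa|/\sigma.$$
Conditions (W) and (S) give $\int a_c\,|\nu|(dc)\lesssim1$. We have
$$Y_\theta=Y(1+\alpha)-2\sqrt Y\beta+\gamma,\tag{3.1}$$
where
$$\alpha=U^\top HU=\frac{\mathrm{tr}\,H+\langle H,\Phi_2\rangle}k,\qquad\beta=\frac{\langle V^{-1}m,\Phi_1\rangle}k,\qquad\gamma=\frac{m^\top V^{-1}m}k .$$
Write $z=|\alpha|+|\beta|$. For $\theta\in\Theta_\delta$ we have $|\alpha|\le1/2$, $\beta^2\le3\gamma/2$ and $\gamma\lesssim\|m\|^2/k\le t$. Since $r\le kt$, Lemma 2.1 gives $\|z\|_{L_4}\lesssim t$. Define
$$L_c(\theta)=g(c)\,E\big[(2\sqrt c\,\beta-c\alpha)\Psi(c,U)\big].$$
By Lemma 2.1, $\int L_c(\theta)\,\nu(dc)=L(\theta)$. We denote by $\Psi^c$ the vector (2.3) with its last coordinate replaced by $(c-\kappa)/\sigma$, so that
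$$\|\Psi-\Psi^c\|_\sigma\le\Lambda|Y-c|.\tag{3.2}$$

**Lemma 3.1.** *Assume* (H)*, and let $0<\delta\le1$ and $\theta\in\Theta_\delta$.*

(i) *If $f_{c,\theta}(X)\ne0$, then $Y\le y_1$ and $|Y-c|\lesssim z+\gamma$.*

(ii) *$\|L_c(\theta)\|_\sigma\lesssim a_c\delta$ and $\|Pf_{c,\theta}\Psi-L_c(\theta)\|_\sigma\lesssim a_c(\delta^2+\Lambda\|m\|^2/k)$.*

**Proof.** (i) If $Y_\theta\le c$, then $\|X-m\|^2\le2kc$, and hence
$$Y\le4c+2\|m\|^2/k\le y_1.\tag{3.3}$$
If $f_{c,\theta}\neq0$, then $c$ lies between $Y$ and $Y_\theta$. Thus $Y\le y_1$ and $|Y-c|\le|Y_\theta-Y|$, and (3.1) applies.

(ii) The first bound follows from (2.4). For the second we show that, for $j=0,1,2$,
$$\big|E[f_{c,\theta}Y^{j/2}\mid U]-c^{j/2}g(c)(2\sqrt c\,\beta-c\alpha)\big|\lesssim\Lambda^2z^2+\Lambda\gamma.\tag{3.4}$$
If $c\le4\gamma$, then by (3.3) the function $f_{c,\theta}$ vanishes unless $Y\lesssim\gamma$. Both terms on the left are then $\lesssim\Lambda\gamma$.

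Let $c>4\gamma$. Given $U$, the event $\{Y_\theta\le c\}$ equals $\{Y\le y^*\}$, where
$$y^*-c=-y^*\alpha+2\sqrt{y^*}\beta-\gamma.$$
The triangle inequality for the norm induced by $V^{-1}$ gives $|\sqrt{y^*(1+\alpha)}-\sqrt c|\le\sqrt\gamma$, so $c/6\le y^*\le9c/2$. Therefore $|y^*-c|\lesssim\sqrt c\,z+\gamma$ and $|\sqrt{y^*}-\sqrt c|\lesssim z+\sqrt\gamma$. Substituting these bounds back yields
$$|y^*-c-(2\sqrt c\,\beta-c\alpha)|\lesssim z^2+\gamma.$$
Using both bounds in (H), we also have
$$\Big|\int_c^{y^*}\{y^{j/2}g(y)-c^{j/2}g(c)\}\,dy\Big|\lesssim\min\Big\{\Lambda|y^*-c|,\ \frac{\Lambda^2(y^*-c)^2}c\Big\}\lesssim\Lambda\gamma+\Lambda^2z^2 .$$
Here the first entry of the minimum is used when $\gamma\ge\sqrt c\,z$, and the second otherwise. This proves (3.4).

Now (2.4) gives the assertion with $\Psi^c$ in place of $\Psi$. By (3.2) and part (i), the replacement costs at most $\Lambda E|f_{c,\theta}||Y-c|\lesssim\Lambda^2E(z+\gamma)^2\lesssim\delta^2$. □

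## 4. Finite sample expansion of $T_n$ and $C_n$

It remains to control
$$G_n(\theta)=(P_n-P)\big[\{w(Y_\theta)-w(Y)\}\Psi\big].$$
We begin with two lemmas on sums over subsets. For vectors $\xi_1,\dots,\xi_n$ in a Euclidean space of dimension $p$, let $B_l$ be the supremum, over unit vectors $v$, of the sum of the $l$ largest values of $|\langle\xi_i,v\rangle|$.

**Lemma 4.1.** *Let the $\xi_i$ be independent, with $E\exp|\langle\xi_i,v\rangle|\le2$ for all unit $v$. There is a random variable $\Gamma$, each of whose moments is bounded independently of $n$, $p$ and the laws of the $\xi_i$, such that*
$$B_l\le\Gamma\,(n/l)^{1/16}\sqrt{l(l+p)},\qquad l=1,\dots,n.\tag{4.1}$$

**Proof.** Let $\mathcal S_l$ be the set of $s\in\{0,\pm1\}^n$ with at most $l$ nonzero entries, and put $h_l=\log(2en/l)$. Then $|\mathcal S_l|\le e^{lh_l}$ and $B_l=\max_{s\in\mathcal S_l}\|\sum s_i\xi_i\|$. We expand the square of this norm.

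Minkowski's inequality, applied to the squared coordinates, gives $(E\|\xi_i\|^j)^{1/j}\le Cj\sqrt p$ for $j\geq2$. Hence, for a suitable $C$, the average $A=n^{-1}\sum\exp\{\|\xi_i\|/(C\sqrt p)\}$ has mean at most 2. The $j$th largest norm is at most $C\sqrt p\log(An/j)$. The diagonal terms therefore contribute at most $Cpl\,h_l^2(1+\log A)^2$.

The off-diagonal terms equal four times the average, over $J\subset\{1,\dots,n\}$, of
$$\Big\langle\sum_{i\in J}s_i\xi_i,\sum_{j\notin J}s_j\xi_j\Big\rangle\le B_lZ_{J,s},\qquad Z_{J,s}=\sum_{i\in J}|s_i\langle\xi_i,v_{J,s}\rangle| .$$
Here $v_{J,s}$ is the direction of the second sum, or a fixed unit vector if that sum is zero. It is independent of $(\xi_i)_{i\in J}$, so $E\exp Z_{J,s}\le2^l$. For $\Gamma_J=\max_l\max_{s\in\mathcal S_l}Z_{J,s}/(lh_l)$, the union bound gives $P(\Gamma_J>2+x)\le\sum_{l\geq1}e^{-xl}$. The average $\bar\Gamma$ of the $\Gamma_J$ thus has bounded moments, and
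$$B_l^2\le Cpl\,h_l^2(1+\log A)^2+4B_l\bar\Gamma lh_l .$$
Solving for $B_l$ and using $h_l\le C(n/l)^{1/16}$ proves (4.1). □

**Lemma 4.2.** *Let the $\xi_i$ be fixed vectors satisfying* (4.1)*. Let $\mathcal A$ be a family of subsets of $\{1,\dots,n\}$, each of size at most $\ell\le n$, with VC dimension at most $d$, where $d\ge p$ is an integer. For independent random signs $\varepsilon_i$,*
$$\Big\|\max_{A\in\mathcal A}\Big\|\sum_{i\in A}\varepsilon_i\xi_i\Big\|\Big\|_{L_4}\le C\,\Gamma\,n^{1/8}\ell^{3/8}\sqrt{p+\min(\ell,d)} .$$

**Proof.** For $\ell\le d$, bound the maximum by $B_\ell$. Let $\ell>d$. By Kahane's inequality it suffices to bound the first moment.

Put $u_j=2^{-j}\ell$ and choose $J$ with $d\le u_J<2d$. By Haussler (1995), a $u$-separated subfamily of $\mathcal A$ in Hamming distance has at most $e(d+1)(2en/u)^d$ members. So $\mathcal A$ has a $u_j$-net of size at most $(Cn/u_j)^d$, and for $j=0$ we may use $\{\emptyset\}$. Each indicator $1_A$ is then a sum of links at levels $1,\dots,J$ and a residual with at most $2d$ nonzero entries. The residual contributes at most $2B_d$. At level $j$ there are at most $(Cn/u_j)^{2d}$ links $s\in\{0,\pm1\}^n$, each with at most $3u_j$ nonzero entries.

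Fix such a link, and fix a vector $v$ in a $\frac12$-net of the unit sphere of size at most $5^p\le 5^d$. In $\sum\varepsilon_is_i\langle\xi_i,v\rangle$, the $d$ indices with the largest $|\langle\xi_i,v\rangle|$ contribute at most $B_d$. For $l>d$, the $l$th largest value is at most $B_l/l\le\sqrt2\,\Gamma(n/l)^{1/16}$. The remaining coefficients therefore have sum of squares at most $C\Gamma^2u_j(n/u_j)^{1/8}$. By the maximal inequality for sub-Gaussian variables, level $j$ contributes at most
$$2B_d+C\Gamma(n/u_j)^{1/16}\sqrt{u_jd\log(Cn/u_j)}\le2B_d+C\Gamma\sqrt d\,n^{1/8}u_j^{3/8}.$$
The last terms form a geometric series. Also $B_d\le C\Gamma\sqrt d\,n^{1/8}d^{3/8}$ and $(J+1)d^{3/8}\le C\ell^{3/8}$. Summing over the levels proves the lemma. □

**Lemma 4.3.** *Assume* (H) *and $1/n\le\delta\le1$. With suprema taken over $\Theta_\delta$,*
$$\big\|\sup P_n|f_{c,\theta}|\big\|_{L_4}\lesssim\delta,\qquad\big\|\sup\|\Pi(P_n-P)f_{c,\theta}\Psi\|_\sigma\big\|_{L_4}\lesssim a_c\rho_p+\delta^2 .$$
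*If $\sigma=1$, the term $\delta^2$ may be omitted.*

**Proof.** Say that observation $i$ *switches* at $\theta$ if $f_{c,\theta}(X_i)\ne0$. Write $\Phi=(\Phi_1,\Phi_2)$. By Lemma 3.1(i), a switch implies $Y_i\le y_1$ and
$$|Y_i-c|\le C_0t\Big\{1+\frac{\sqrt q}k\max_\pm|\langle\Phi(U_i),e_\pm\rangle|\Big\},\tag{4.2}$$
where the vectors $e_\pm=(\pm V^{-1}m,H^\circ)/(2r)$ have norm at most one.

Divide the indices with $Y_i\le y_1$ into shells. The shell $I_0$ is given by $|Y_i-c|\le2C_0t$. For $j\ge1$, the shell $I_j$ is given by $2^jC_0t<|Y_i-c|\le2^{j+1}C_0t$. The size $n_j$ of $I_j$ is binomial with mean $\lesssim2^jN$. Since $N\geq1$, we get $\|n_j\|_{L_a}\le C_a2^jN$ for every $a\geq1$.

Let $\ell_j$ be the maximum over $\Theta_\delta$ of the number of switches in $I_j$. Given the $Y_i$, the directions remain independent and uniform. So Lemma 4.1 applies to $(\Phi(U_i)/C)_{i\in I_j}$, in dimension at most $2k^2$, and provides a variable $\Gamma_j$. If $j\ge1$ and $\ell_j\ge1$, then (4.2) gives
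$$\ell_j\,2^{j-1}k/\sqrt q\lesssim\Gamma_j(n_j/\ell_j)^{1/16}\sqrt{\ell_j(\ell_j+k^2)} .$$
As $q=\min(k^2,N)$, this implies $4^j\lesssim\Gamma_j^2(n_j/\ell_j)^{1/8}\max(1,N/\ell_j)$. Hence
$$\ell_j\lesssim\Gamma_j^{16}4^{-8j}n_j+\Gamma_j^{16/9}n_j^{1/9}(4^{-j}N)^{8/9}.$$
Together with $\ell_0\le n_0$ and Hölder's inequality, this yields
$$\|\ell_j\|_{L_a}\le C_a2^{-5j/3}N,\qquad j\ge0.\tag{4.3}$$
Summing over $j$ proves the first assertion. By (3.2) and (4.3) we also obtain
$$\big\|\sup P_n|f_{c,\theta}|\,\|\Psi-\Psi^c\|_\sigma\big\|_{L_4}\lesssim\frac\Lambda n\sum_j2^jt\,\|\ell_j\|_{L_4}\lesssim\delta^2 .$$
Taking expectations gives the same bound with $P$ in place of $P_n$. So at a cost of order $\delta^2$ we may replace $\Psi$ by $\Psi^c$.

Now symmetrize and split the sum over the shells. A nonzero value of $f_{c,\theta}(X_i)$ has a sign determined by $Y_i$, which can be absorbed in $\varepsilon_i$. The set of switches is the symmetric difference of a fixed set and a sublevel set of a quadratic polynomial. These sets therefore have VC dimension at most $d=(k+1)(k+2)/2$, and $d\ge p$. Given the $Y_i$, the vectors $\Pi\Psi^c(X_i)/(Ca_c)$, $i\in I_j$, satisfy the hypothesis of Lemma 4.1. Let $\Gamma_j'$ be the resulting variable. By Lemma 4.2, Hölder's inequality and (4.3), shell $j$ contributes at most a constant times
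$$\frac{a_c}n\Big\|\Gamma_j'\,n_j^{1/8}\ell_j^{3/8}\sqrt{p+\min(\ell_j,d)}\Big\|_{L_4}\lesssim\frac{a_c}n\,2^{-j/2}\sqrt{N(p+q)}=2^{-j/2}a_c\rho_p .$$
Summation gives the second assertion. If $\sigma=1$, the last argument applies to $\Psi$ itself, and the replacement is unnecessary. □

These lemmas lead to the main result.

**Theorem 4.1.** *Assume* (W)*,* (H) *and* (S)*, and let $\eta\in(0,1)$. There are constants $C$ and $\delta_0>0$, depending only on $y_0$, $K$ and $\eta$, with the following property. Let $k\ge2$, let $\delta_*\le\delta\le\delta_0$, and let $\Pi$ have rank $p$. With probability at least $1-\eta$, simultaneously for all $\theta\in\Theta_\delta$, the estimators $T_n(\theta)$ and $C_n(\theta)$ are defined and the remainder in* (2.2) *satisfies*
$$\|\Pi R_n(\theta)\|_\sigma\le C\bigg\{\sqrt{\frac{\delta\{p+\min(k^2,n\delta)\}}n}+\delta^2+\frac{\Lambda\|m\|^2}k\bigg\}\tag{4.4}$$
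*and*
$$\|\Pi\{R_n(\theta)-G_n(\theta)/c_1\}\|_\sigma\le C\Big\{\sqrt\delta\,\rho_p+\delta^2+\frac{\Lambda\|m\|^2}k\Big\}.\tag{4.5}$$

**Proof.** In this proof constants may depend on $\eta$. Put $W=P_nw(Y_\theta)$ and $Z_n=P_nw(Y)\Psi$, and abbreviate $T_n=T_n(\theta)$ and $C_n=C_n(\theta)$. Then
$$W\cdot\big(T_n,\;C_n-\kappa I+T_nT_n^\top\big)=Z_n+L(\theta)+G_n(\theta)+b(\theta),\tag{4.6}$$
where $b(\theta)=\int\{Pf_{c,\theta}\Psi-L_c(\theta)\}\,\nu(dc)$. By Lemma 3.1,
$$\|L(\theta)\|_\sigma\lesssim\delta,\qquad\|b(\theta)\|_\sigma\lesssim\delta^2+\Lambda\|m\|^2/k\le2\delta .$$
The average $Z_n$ is centered, and $E\|\Pi Z_n\|_\sigma^2\lesssim p/n$ by Lemma 2.1 and (S).

Integrate the bounds of Lemma 4.3 against $|\nu|$, recall that $\delta\ge n^{-1/2}$, and apply Markov's inequality. With probability at least $1-\eta$, uniformly on $\Theta_\delta$,
$$|W-c_1|\lesssim\delta,\qquad\|\Pi Z_n\|_\sigma\lesssim\sqrt{p/n},\qquad\|\Pi G_n(\theta)\|_\sigma\lesssim\rho_p+\delta^2,$$
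and the last two bounds hold also for the projection on the location component, with $p=k$. For small $\delta_0$ we then have $W\ge c_1/2$.

Since $\rho_k\le\sqrt{k/n}+\delta$, identity (4.6) gives $\|T_n\|\lesssim\sqrt{k/n}+\delta$. As $k\sigma\ge1$, it follows that $\|(0,T_nT_n^\top)\|_\sigma\lesssim k/n+\delta^2$. For either value of $q$, the assumption $\delta\ge\delta_*$ implies
$$k/n\le\delta\sqrt{q/n}\le\sqrt\delta\,\rho_p .$$
Finally, dividing (4.6) by $c_1$ instead of $W$ changes its projection by at most a constant times $\delta(\sqrt{p/n}+\delta+\rho_p)\lesssim\sqrt\delta\,\rho_p+\delta^2$. This proves (4.5). Adding the bound on $\Pi G_n$ gives (4.4). □

The theorem applies to any initial estimator with values in $\Theta_\delta$, equivariant or not. For fixed $k$, taking $\Lambda=\sigma=1$ and $\delta$ a large multiple of the initial rate gives the following.

**Corollary 4.1.** *Fix $k\ge2$, a density $h(x^\top x)$ with $h$ continuously differentiable, and a compactly supported weight $w\ge0$ of bounded variation with $c_1>0$. If $\|M_n\|+\|V_n-I\|=O_P(u_n)$, where $n^{-1/2}\le u_n\to0$, then*
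$$R_n(M_n,V_n)=O_P\big(\sqrt{u_n/n}+u_n^2\big).$$

For $u_n=n^{-1/3}$ the remainder is $O_P(n^{-2/3})$. For $u_n=n^{-1/2}$ it is $O_P(n^{-3/4})$, the order familiar from sample quantiles [Bahadur (1966)].

**Remark 4.1.** For fixed $k\geq2$, the lemmas also recover Lopuhaä's remainder $o_P(n^{-1/2}+\|\theta_n-\theta_0\|)$ for consistent $\theta_n$ when $w$ does not have compact support. Suppose that $EY^2<\infty$ and that $y^2g(y)$ is bounded. The latter follows from the former together with the integrability of $\|x\|^4|h'(x^\top x)|$, which is used in the proof of his Lemma 3.1.

For each $c$, Lemma 3.1 gives $Pf_{c,\theta}\Psi-L_c(\theta)=o(\|\theta-\theta_0\|)$. Lemma 4.3 with $\sigma=1$ gives $\sqrt n\,E\sup\|(P_n-P)f_{c,\theta}\Psi\|_\sigma\to0$ over shrinking neighborhoods of $\theta_0$. The first quantity is $O(\|\theta-\theta_0\|)$ uniformly in $c$, because a switch forces $|Y-c|=O((1+c)\|\theta-\theta_0\|)$. The second is bounded uniformly in $c$, by the maximal inequality for VC classes with a square integrable envelope [van der Vaart and Wellner (1996), Theorem 2.14.1]. Dominated convergence with respect to $|\nu|$, followed by (4.6), gives the claim.

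## 5. A lower bound for hard rejection

In this section $w=1_{[0,c]}$, and we assume that the cut-off is nondegenerate:
$$c\ge1/K,\qquad g(c)\ge\Lambda/K,\qquad c-\kappa\ge\sigma/K.\tag{5.1}$$
This holds at the normal distribution when $c$ is a fixed quantile of $Y$ and $\Lambda=1/\sigma=\sqrt k$. Indeed, $c=1+O(k^{-1/2})$, so $g(c)\asymp\sqrt k$ by Stirling's formula, and $c-\kappa\ge c_1/(2\sup g)$.

It will suffice to perturb the shape. We identify each matrix in
$$\mathcal H=\{H=H^\top:\ \mathrm{tr}\,H=0,\ \|H\|_{\rm op}\le r/(2\sqrt k)\}$$
with the parameter $(0,(I+H)^{-1})$. If $r\le\sqrt k$, then $\mathcal H\subset\Theta_\delta$.

**Theorem 5.1.** *Let $w=1_{[0,c]}$, and assume* (W)*,* (H)*,* (S) *and* (5.1)*. There is an $\epsilon>0$, depending only on $y_0$ and $K$, with the following property. Let $\Pi$ have rank $p$, and suppose that*
$$\delta_*\le\delta\le\epsilon,\qquad r\le\sqrt k,\qquad\delta^2\le\epsilon\rho_p .$$
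*Then, with probability at least $\epsilon$, some $H\in\mathcal H$ satisfies*
$$\|\Pi R_n(H)\|_\sigma\ge\epsilon\rho_p\qquad\text{and}\qquad\|\Pi\{R_n(H)-R_n(0)\}\|_\sigma\ge\epsilon\rho_p .$$

**Proof.** It is enough to construct a random $\hat H\in\mathcal H$ with
$$E\|\Pi G_n(\hat H)\|_\sigma^2\gtrsim\rho_p^2.\tag{5.2}$$
Indeed, $\sup_{\mathcal H}\|\Pi G_n\|_\sigma$ has $L_4$ norm $\lesssim\rho_p$ by Lemma 4.3. By (5.2) and the Paley–Zygmund inequality, it then exceeds $\epsilon_1\rho_p$ with probability at least $\epsilon_1$, for a constant $\epsilon_1>0$. Apply (4.5) with $\eta=\epsilon_1/2$, note that $G_n(0)=0$, and take $\epsilon$ small.

*Construction.* For $H\in\mathcal H$, the function $f_{c,\theta}$ is
$$f_H=1\{Y\le y_H(U)\}-1\{Y\le c\},\qquad y_H=\frac c{1+\langle H,\Phi_2\rangle/k}\in[2c/3,2c].$$
Let $\mathcal W=[c-t,c+t]$. For small $\delta$, (H) and (5.1) give $g\asymp\Lambda$ on $\mathcal W$, so $P(Y\in\mathcal W)\asymp\delta$. By (2.3), Lemma 2.1, (S) and (5.1), every projection $\Pi'$ of rank $p'$ satisfies
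$$\begin{gathered}E\|\Pi'\Psi(c,U)\|_\sigma^2\asymp p',\qquad E\|\Pi'\Psi(c,U)\|_\sigma^4\lesssim p'^2,\\ E\sup_{y\in\mathcal W}\|\Pi'\{\Psi(y,U)-\Psi(c,U)\}\|_\sigma^2\lesssim\delta^2p'.\end{gathered}\tag{5.3}$$

Fix a unit vector $v$ in the range of $\Pi$. Put $\psi=\langle\Psi,v\rangle_\sigma$, and let $e(u)\in\{\pm1\}$ be the sign of $\psi(c,u)$. Define
$$\zeta(X)=1\{Y\in\mathcal W\}\,e(U)\Phi_2(U),\qquad S=\sum_{i=1}^n\{\zeta(X_i)-E\zeta\},\qquad\tau=\frac{\lambda r}{k\sqrt N},$$
where $\lambda$ is a small constant to be chosen. Implicit constants do not depend on $\lambda$ until it is fixed. Let $\pi$ be the nearest point map onto the convex set $\mathcal H$, which is a contraction in Frobenius norm. We take
$$\hat H=\pi(-\tau S).$$

To isolate the first observation, put $S_0=S-\zeta(X_1)$ and
$$H_0=\pi(-\tau S_0),\qquad H_1=\pi\big(-\tau S_0-\tau e(U_1)\Phi_2(U_1)\big).$$
Then $H_0$ is independent of $X_1$. Moreover, $\hat H=H_1$ if $Y_1\in\mathcal W$, and $\hat H=H_0$ otherwise.

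We have $E\|S_0\|^2\lesssim Nk^2$. For unit $u$, Lemma 2.1 gives $E|u^\top\zeta u|^j\le\delta C^jj!$. Bernstein's inequality and a $\frac14$-net of at most $9^k$ unit vectors then give $E\|S_0\|_{\rm op}\lesssim\sqrt{Nk}+k$. Since $\delta_*\le\delta\le1$ implies $N\ge k$,
$$\tau E\|S_0\|_{\rm op}+\tau\|\Phi_2\|_{\rm op}\lesssim\lambda r/\sqrt k .$$
Put $\alpha_0=\langle H_0,\Phi_2(U_1)\rangle/k$ and $s=\tau(k-1)$. Then
$$E\alpha_0^2\lesssim\lambda^2t^2q/k^2,\qquad s\asymp\lambda t\sqrt{q/N}.\tag{5.4}$$

Let $F$ be the event that $\pi$ leaves its argument unchanged in the definitions of both $H_0$ and $H_1$, and that $y_{H_0}(U_1)$ and $y_{H_1}(U_1)$ lie in $\mathcal W$. This event is independent of $Y_1$, and $P(F^c)\lesssim\lambda$ by Markov's inequality. The difference $y_{H_1}(U_1)-y_{H_0}(U_1)$ always has absolute value $\lesssim s$. On $F$ we have $\langle H_1,\Phi_2(U_1)\rangle/k=\alpha_0-se(U_1)$, so there the difference has sign $e(U_1)$ and absolute value $\gtrsim s$.

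*The term $\delta q/n$.* By exchangeability and the independence of $H_0$ and $X_1$,
$$E\langle G_n(\hat H),v\rangle_\sigma=E\big[\psi(X_1)(f_{\hat H}-f_{H_0})(X_1)\big]-E\big[P\psi(f_{\hat H}-f_{H_0})\big].\tag{5.5}$$
The first expectation equals
$$E\int_{\mathcal W}\psi(y,U_1)\big[1\{y\le y_{H_1}(U_1)\}-1\{y\le y_{H_0}(U_1)\}\big]g(y)\,dy .$$
By (5.3), replacing $\psi(y,U_1)$ by $\psi(c,U_1)$ costs at most $C\Lambda s\delta$. Also by (5.3), $E|\psi(c,U_1)|\gtrsim1$ and $E|\psi(c,U_1)|1_{F^c}\lesssim\sqrt\lambda$. The first expectation is therefore at least $\Lambda s(C^{-1}-C\sqrt\lambda-C\delta)$.

For the second expectation, fix $H,H'\in\mathcal H$. The supremum of $|\psi(y,U)|$ over $y$ between $y_H(U)$ and $y_{H'}(U)$ has bounded $L_2$ norm, because $\|y_H-c\|_{L_2}\lesssim r/k\le t\le\sigma$, and likewise for $H'$. Hence
$$|P\psi(f_H-f_{H'})|\lesssim\Lambda\|y_H-y_{H'}\|_{L_2}\lesssim\Lambda\|H-H'\|/k .$$
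Since $E\|\hat H-H_0\|\lesssim\tau k\delta$, the second expectation in (5.5) is at most $C\Lambda s\delta$ in absolute value. For small $\lambda$ and $\delta$ we conclude that
$$E\langle G_n(\hat H),v\rangle_\sigma\gtrsim\Lambda s\asymp\lambda\sqrt{\delta q/n}.$$
Once $\lambda$ is fixed, this proves (5.2) for $p\le Aq$, where $A$ is any fixed constant.

*The term $\delta p/n$.* Let $p>Aq$ with $A\ge2$. As $p\le2k^2$, we have $q=N$ and $q/k^2\le2/A$. By (5.4), $s\asymp\lambda t$ and $P(|\alpha_0|>s/2)\lesssim1/A$. By (5.3) and the Paley–Zygmund inequality, for small $\delta$ the event
$$\inf_{y\in\mathcal W}\|\Pi\Psi(y,U_1)\|_\sigma^2\ge p/C$$
has probability at least $1/C$. Let $F'$ be its intersection with $F$ and $\{|\alpha_0|\le s/2\}$. Fix $\lambda$ small and $A$ large. Then $P(F')\gtrsim1$, and $F'$ is independent of $Y_1$.

Condition on all $U_i$, all indicators $1\{Y_i\in\mathcal W\}$, and those $Y_i$ that lie outside $\mathcal W$. This determines $\hat H$. The remaining $Y_i$ are independent, with densities of order $1/t$ on $\mathcal W$. On $F'\cap\{Y_1\in\mathcal W\}$, the point $y_{\hat H}(U_1)$ lies in $\mathcal W$ at distance $\gtrsim t$ from $c$. So $f_{\hat H}(X_1)$ is zero, and is nonzero, each with conditional probability $\gtrsim1$. On this event, the conditional covariance of $f_{\hat H}(X_1)\Pi\Psi(X_1)$ therefore has trace $\gtrsim p$. Adding the conditional variances of the $n$ terms gives
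$$E\|\Pi G_n(\hat H)\|_\sigma^2\gtrsim n^{-1}p\,P(F')P(Y_1\in\mathcal W)\gtrsim\delta p/n .$$
This proves (5.2) in the remaining case. □

## 6. Critical dimensions

Now let $k=k_n\geq2$ with $k/n\to0$. The distribution, the weight function and the projection may depend on $n$, but (W), (H) and (S) hold with fixed $y_0$ and $K$. We say that initial estimators have *parametric accuracy* if
$$\|M_n\|+\|V_n-I\|_{\rm op}=O_P\big(\sqrt{k/n}\big),\qquad\log\det V_n=O_P\big(k/\sqrt n+k^2/n\big).\tag{6.1}$$
The sample mean $\bar X$ and sample covariance $\hat\Sigma$ of normal data have this property. The average in (2.2) has a projection of order $O_P(\sqrt{p/n})$, so we compare the remainder with this quantity. Put
$$n^*=\max\Big\{\Lambda k,\ \min\Big(\frac{\Lambda^2k^4}{p^2},\frac{\Lambda^4k^4}{p^3}\Big)\Big\}.$$

**Theorem 6.1.** *If $n/n^*\to\infty$, then $\|\Pi R_n(M_n,V_n)\|_\sigma=o_P(\sqrt{p/n})$ for all statistics $(M_n,V_n)$ that satisfy* (6.1)*. For hard rejection weights that satisfy* (5.1)*, the condition $n/n^*\to\infty$ is also necessary for this conclusion.*

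**Proof.** Let $\delta_n=\max\{\Lambda/\sqrt n,(\Lambda k/n)^{2/3}\}\ge\delta_*$. The first entry attains the maximum exactly when $n\Lambda^2\ge k^4$, which is also exactly when $n\delta_n\ge k^2$. In both cases, the choice $\delta=\delta_n$ gives $r=k/\sqrt n$ and
$$\frac{n\rho_p^2}p=\delta_n+\min\Big\{\Big(\frac{\Lambda^2k^4}{np^2}\Big)^{1/2},\Big(\frac{\Lambda^4k^4}{np^3}\Big)^{1/3}\Big\}.\tag{6.2}$$
This tends to zero if and only if $n/n^*\to\infty$. Considering the two possible values of $q$ and using $\Lambda\le k$, we also find that
$$\delta^2\le\delta\sqrt{q/n}\le\sqrt\delta\,\rho_p\qquad\text{for }\delta\le\min(\delta_n,1).\tag{6.3}$$

Suppose that $n/n^*\to\infty$. Since $\mathrm{tr}\,H=-\log\det V+O(\|H\|^2)$ for $\|H\|_{\rm op}\le\frac12$, condition (6.1) places $(M_n,V_n)$ in $\Theta_{A\delta_n}$ with arbitrarily high probability when $A$ and $n$ are large. Moreover, $\Lambda\|M_n\|^2/k=O_P(\delta_n^2)$. By Theorem 4.1 and (6.3), the projected remainder is $O_P(\rho_p)$, and (6.2) gives the claim.

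Conversely, pass to a subsequence on which $n/n^*$ is bounded. Take $\delta=\min(\delta_n,\epsilon')$ with a fixed $0<\epsilon'\le\epsilon^2$. By (6.3), the conditions of Theorem 5.1 hold for large $n$. By (6.2), and since $n\rho_p^2/p\ge\delta$, the ratio $\rho_p/\sqrt{p/n}$ stays away from zero. Select a matrix $H$ as in Theorem 5.1 when one exists, and put $H=0$ otherwise. This can be done measurably, since an analytic relation has a universally measurable selector [Kechris (1995), Theorem 18.1]. As $\|H\|_{\rm op}\le\sqrt{k/n}$ and $\mathrm{tr}\,H=0$, the statistic $(0,(I+H)^{-1})$ satisfies (6.1). □

For $t$ distributions, where $\Lambda=1$, the expansions of location and shape thus hold in the entire range $k=o(n)$.

The statistic used in the converse is built around the true parameter. At the normal model we can show that affine equivariance does not remove the obstruction. Write $(R_{n,1},R_{n,2})$ for the vector and matrix parts of $R_n(M_n,V_n)$.

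**Theorem 6.2.** *Let the sample be standard normal, let $k=o(n)$, and let $w=1_{[0,c]}$ with $c_1=P(Y\le c)\in(0,1)$ fixed. Each of the following statements holds for all affine equivariant initial estimators satisfying* (6.1) *if and only if the accompanying condition holds.*

(i) *Shape: $\|R_{n,2}^\circ\|=o_P(k/\sqrt n)$. The condition is $k^{3/2}=o(n)$.*

(ii) *Location: $\|R_{n,1}\|=o_P(\sqrt{k/n})$. The condition is $k^3=o(n)$.*

(iii) *The entire expansion: both bounds above hold, and $\mathrm{tr}\,R_{n,2}=o_P(\sqrt{k/n})$. The condition is $k^5=o(n)$.*

**Proof.** Let $\Pi$ be the projection on shape, location or scale, respectively, so that $p\asymp k^2$, $p=k$ or $p=1$. Sufficiency follows from Theorem 6.1 with $\Lambda=1/\sigma=\sqrt k$.

For necessity, take the subsequence and the value of $\delta$ from the preceding proof, with $\epsilon'$ small. In case (iii) we may assume $k^3=o(n)$, since otherwise (ii) applies. Then $q=k^2$ eventually. So in cases (i) and (iii), $\rho_p$ has the same order as the value of $\rho$ for the whole matrix part.

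Put $u=\sqrt{k/n}$ and $\Delta=(\Delta_1,\Delta_2)=R_n(H)-R_n(0)$. By Theorems 4.1 and 5.1, for a suitable $C$ the following set $\mathcal G$ of samples has probability at least $\epsilon/2$:

* $\|\bar X\|+\|\hat\Sigma-I\|_{\rm op}\le Cu$ and $|\log\det\hat\Sigma|\le C(k/\sqrt n+k^2/n)$;
* some $H\in\mathcal H$ satisfies $\|\Pi\Delta\|_\sigma\ge\epsilon\rho_p$, together with $\|\Delta_1\|\le C\rho_p$ in case (ii), or $\|\Delta_2\|\le C\rho_p$ in cases (i) and (iii).

Almost surely the first $k+1$ observations are affinely independent. Mapping them to a fixed simplex produces a maximal affine invariant of the sample $\mathbf x$. Whenever the affine orbit of $\mathbf x$ meets $\mathcal G$, select a sample $\mathbf x^*\in\mathcal G$ in that orbit, together with a corresponding $H$, as a universally measurable function of this invariant. Let $x\mapsto a+Bx$ be the affine map that takes $\mathbf x^*$ to $\mathbf x$, and define
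$$\theta'=\big(a,\;B(I+H)^{-1}B^\top\big),\qquad\theta''=(a,\;BB^\top).$$
On all other orbits let both be $(\bar X,\hat\Sigma)$. These two estimators are affine equivariant. They satisfy (6.1), because $\bar X=a+B\bar X^*$ and $\hat\Sigma=B\hat\Sigma^*B^\top$, where the starred quantities obey the bounds defining $\mathcal G$.

Suppose that $\mathbf x\in\mathcal G$. Then $\|a\|\lesssim u$ and $\|BB^\top-I\|_{\rm op}\lesssim u$. The remainder is orthogonally equivariant, so after rotating $\mathbf x^*$ and $H$ we may assume that $\|B-I\|_{\rm op}\lesssim u$. We compare $\Delta$, computed at $\mathbf x^*$, with $R_n(\theta')-R_n(\theta'')$, computed at $\mathbf x$. In both differences the average in (2.2) cancels.

At $\mathbf x^*$, the two reweighted estimators differ by $\Delta+L(H)/c_1$, where $\|L(H)\|_\sigma\lesssim r$. At $\mathbf x$, this difference is transformed by $(v,Q)\mapsto(Bv,BQB^\top)$. Its projection therefore changes by at most $Cu(\rho_p+r)$.

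In the difference of the linear terms, $H$ is replaced by $H'=B^{-\top}HB^{-1}$, and a location term $c_2H'a$ appears. Here $\|H'-H\|\lesssim ur$, and hence $|\mathrm{tr}\,H'|\lesssim\sqrt k\,ur$. The coefficients $c_2$ and $c_4$ are bounded. The scale coordinate of the linear term is $-cg(c)(c-\kappa)\,\mathrm{tr}(H')/\sqrt k$, and $g(c)(c-\kappa)\lesssim1$. So the difference of the linear terms changes by at most $Cur$.

Finally, $ur=\delta\sqrt{q/n}\le\sqrt\delta\,\rho_p$. On $\mathcal G$ we therefore have
$$\|\Pi\{R_n(\theta')-R_n(\theta'')\}\|_\sigma\ge\{\epsilon-C(u+\sqrt\delta)\}\rho_p\ge\epsilon\rho_p/2$$
for small $\epsilon'$ and large $n$. Since $\rho_p/\sqrt{p/n}$ stays away from zero, at least one of $\theta'$ and $\theta''$ violates the statement. □

At the normal model $c_2$ and $c_4$ are of order $k^{-1/2}$. In contrast with fixed dimension, the initial estimator therefore disappears from the limit laws of location and shape as $k\to\infty$.

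**Corollary 6.1.** *In the setting of Theorem 6.2, let $k\to\infty$, and let the initial estimators be affine equivariant and satisfy* (6.1)*.*

(i) *If $k^{3/2}=o(n)$, then $\sqrt n\,\mathrm{tr}(B_nC_n)\to N(0,2/c_1)$ in distribution, for all nonrandom symmetric $B_n$ with trace zero and $\|B_n\|=1$.*

(ii) *If $k^3=o(n)$, then $\sqrt n\,v_n^\top T_n\to N(0,1/c_1)$ in distribution, for all nonrandom unit vectors $v_n$.*

**Proof.** Let $Z$ be the shape or location part of $L(\theta_n)/c_1+R_n(\theta_n)$, and let $p$ be the dimension of that part. By Theorem 6.2 and $c_2,c_4\to0$, we have $\|Z\|=o_P(\sqrt{p/n})$. The law of $Z$ is invariant under the orthogonal group, which acts irreducibly on vectors and on symmetric matrices of trace zero. Hence $E[\langle Z,v\rangle^2/\|Z\|^2;\,Z\neq0]\le1/p$ for unit $v$, and so $\langle Z,v\rangle=o_P(n^{-1/2})$.

Only the average in (2.2) remains. Its summands are $w(Y)Y\langle\Phi_2,B_n\rangle/c_1$ in case (i) and $w(Y)\sqrt Y\langle\Phi_1,v_n\rangle/c_1$ in case (ii). They are centered and have bounded fourth moments. Since $Y\to1$ in probability, their variances tend to $2/c_1$ and $1/c_1$, respectively. Lyapunov's theorem completes the proof. □

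## References

Adamczak, R., Litvak, A. E., Pajor, A. and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* **23** 535–561.

Andresen, A. and Spokoiny, V. (2014). Critical dimension in profile semiparametric estimation. *Electron. J. Stat.* **8** 3077–3125.

Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

Bourgain, J. (1999). Random points in isotropic convex sets. In *Convex Geometric Analysis* 53–58. Cambridge Univ. Press.

Cator, E. A. and Lopuhaä, H. P. (2012). Central limit theorem and influence function for the MCD estimators at general multivariate distributions. *Bernoulli* **18** 520–551.

Croux, C. and Haesbroeck, G. (1999). Influence function and efficiency of the minimum covariance determinant scatter matrix estimator. *J. Multivariate Anal.* **71** 161–190.

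Cuesta-Albertos, J. A., Matrán, C. and Mayo-Iscar, A. (2008). Trimming and likelihood: robust location and dispersion estimation in the elliptical model. *Ann. Statist.* **36** 2284–2318.

Dirksen, S. and Mendelson, S. (2021). Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. *J. Eur. Math. Soc.* **23** 2913–2947.

Einmahl, J. H. J. and Khmaladze, E. V. (2011). Central limit theorems for local empirical processes near boundaries of sets. *Bernoulli* **17** 545–561.

Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

Gervini, D. (2003). A robust and efficient adaptive reweighted estimator of multivariate location and scatter. *J. Multivariate Anal.* **84** 116–144.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

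He, X. and Portnoy, S. (1992). Reweighted LS estimators converge at the same rate as the initial estimator. *Ann. Statist.* **20** 2161–2167.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* **73** 120–135.

Kechris, A. S. (1995). *Classical Descriptive Set Theory.* Springer, New York.

Lopuhaä, H. P. (1999). Asymptotics of reweighted estimators of multivariate location and scatter. *Ann. Statist.* **27** 1638–1665.

Lopuhaä, H. P. and Rousseeuw, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Ann. Statist.* **19** 229–248.

Rousseeuw, P. J. and Leroy, A. M. (1987). *Robust Regression and Outlier Detection.* Wiley, New York.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
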